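# A short proof of the classification of acceptance criteria for simulated annealing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider simulated annealing on a finite set of at least three configurations. Schuur classified the acceptance criteria that are given by one positive function of the current and the candidate cost, the same for all cost functions, and that yield detailed balance for every symmetric irreducible generation matrix. We give a shorter proof of his theorem, including the stationary distribution and the condition for its concentration on the optima. The proof needs no cycle criterion for reversibility. We also reprove, under his measurability and nondegeneracy conditions, the classification of criteria that depend only on the cost difference. There a single integral identity replaces the appeal to the theory of Cauchy's functional equation.

## 1 Introduction

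Which acceptance criteria make the annealing chain reversible, whatever the cost function? And why do the familiar ones contain an exponential?

Schuur [10, 11] answered both questions. Suppose that there are at least three configurations, that all acceptance probabilities are positive, and that no deterioration is accepted with certainty. His main theorem concerns criteria given by a fixed function $L(x,y)$ of the current cost $x$ and the candidate cost $y$. Such a criterion yields detailed balance for all cost functions and all symmetric irreducible generation matrices precisely when

$$L(x,y)=H(x,y)\min\bigl(1,\phi(y)/\phi(x)\bigr)$$

with $\phi$ positive and $H$ symmetric with values in $(0,1]$. If $L$ depends only on $y-x$ and meets a measurability and a nondegeneracy condition, then $\phi$ is a decreasing exponential.

The proof in [10] begins with a version of Kolmogorov's cycle criterion (see [5]). That lemma is proved in both directions, together with a formula for the stationary distribution. It produces an identity between two triple products, from which $H$ is constructed and estimated through an auxiliary symmetric kernel. The exponential comes from a second use of the triple products and a quoted theorem on measurable solutions of Cauchy's equation.

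We prove the same theorems without these ingredients, using three observations.

(i) The function $\phi$ can be read off from the stationary distribution of a chain in which the costs $0$, $x$ and $y$ occur. In the opposite direction, detailed balance can be checked by inspection.

(ii) The factor $H$ is simply $\max(L(x,y),L(y,x))$, so its symmetry and its bounds need no proof.

(iii) The exponential is forced by the translation invariance of one bounded integral.

Only the existence, uniqueness and positivity of the stationary distribution of a finite irreducible chain, and basic properties of the Lebesgue integral, are taken for granted.

Several ideas are borrowed. The choice of $\phi$, with $0$ as reference cost, is Schuur's, and comparing states through a reference state is also the idea behind Kolmogorov's criterion. For a *prescribed* stationary distribution, describing reversible acceptance rules by a symmetric factor and checking detailed balance by symmetry go back to Hastings [4]; see also [3, 8]. Lemma 4.1 below is classical, and Reem [9] surveys its history. Its proof here combines two known devices. The first, which we recall from Alexiewicz and Orlicz [1], is to make the solution periodic and integrate a bounded transform of it. The second is to compare such an integral with its translates, as in [9, Lemma 3.2 and Remark 3.3]. A strictly monotone transform lets one conclude at every point in one step. We claim no priority for this variant.

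Schuur's is the only earlier proof of the classification known to us. Our comparison and theorem numbers refer to the memorandum [10]; we have not seen the text of the journal version [11].

Section 2 fixes the model. Section 3 proves the main theorem. Section 4 treats dependence on the cost difference and deduces the characterization of the Metropolis and Barker criteria.

## 2 The annealing chain

Let $S$ be a fixed finite set of configurations with $|S|\ge3$. As in [10], a *cost function* is a nonconstant map $f:S\to\mathbb R$. Its set of minimizers is denoted by $S_{opt}$.

### 2.1 The model

For each value $c>0$ of the control parameter, simulated annealing [6] runs a Markov chain with transition probabilities

$$P_{ij}(c)=G_{ij}(c)A_{ij}(c)\quad(i\ne j),\qquad P_{ii}(c)=1-\sum_{j\ne i}P_{ij}(c).\tag{2.1}$$

The generation matrix $G(c)$ is stochastic. It is called *standard* if it is symmetric and irreducible for every $c$. The acceptance probabilities $A_{ij}(c)$ depend on $f$ and lie in $(0,1]$.

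For standard $G(c)$ the chain (2.1) is irreducible. It therefore has a unique stationary distribution $q(c)$, and all $q_i(c)$ are positive. The *detailed balance* conditions are

$$q_i(c)P_{ij}(c)=q_j(c)P_{ji}(c)\qquad(i,j\in S).\tag{2.2}$$

Any probability vector satisfying (2.2) is the stationary distribution, as summation over $i$ shows. The *asymptotic convergence property* is

$$\lim_{c\downarrow0}q_i(c)=\begin{cases}1/|S_{opt}|&\text{if }i\in S_{opt},\\0&\text{otherwise.}\end{cases}\tag{2.3}$$

### 2.2 Two acceptance criteria

The criteria of Metropolis [7] and Barker [2] have the form $A_{ij}(c)=M\bigl((f(j)-f(i))/c\bigr)$, with respectively

$$M(u)=\min(1,e^{-u})\qquad\text{and}\qquad M(u)=\frac1{1+e^{u}}.\tag{2.4}$$

## 3 Uniform dependence on the costs

The acceptance matrix is *uniformly cost dependent*, and *generated by* $L:(0,\infty)\times\mathbb R\times\mathbb R\to(0,1]$, if

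$$A_{ij}(c)=L(c,f(i),f(j))\tag{3.1}$$

for all $c$, $f$, $i$, $j$, and $L(c,x,y)<1$ whenever $x<y$.

**Theorem 3.1** (Schuur). *Let $A(c)$ be uniformly cost dependent and generated by $L$. The following are equivalent.*

*(i) Detailed balance (2.2) holds for every standard generation matrix and every cost function.*

*(ii) There are functions $\phi:(0,\infty)\times\mathbb R\to(0,\infty)$ and $H:(0,\infty)\times\mathbb R\times\mathbb R\to(0,1]$ such that for all $c,x,y$*

$$L(c,x,y)=H(c,x,y)\min\left(1,\frac{\phi(c,y)}{\phi(c,x)}\right),\qquad H(c,x,y)=H(c,y,x).\tag{3.2}$$

*If (ii) holds, then for every standard generation matrix and every cost function the stationary distribution is*

$$q_i(c)=\frac{\phi(c,f(i))}{\sum_{j\in S}\phi(c,f(j))}.\tag{3.3}$$

*It has property (2.3) for all cost functions if and only if*

$$\lim_{c\downarrow0}\frac{\phi(c,y)}{\phi(c,x)}=0\qquad\text{whenever }x<y.\tag{3.4}$$

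**Proof** Until the last paragraph $c$ is fixed and omitted from the notation.

Assume (i), and put

$$\phi(x)=\frac{L(0,x)}{L(x,0)},\qquad H(x,y)=\max\bigl(L(x,y),L(y,x)\bigr).\tag{3.5}$$

Given $x\neq y$, choose a cost function taking the values $0,x,y$ at three distinct configurations $k,i,j$, and let all entries of $G$ equal $1/|S|$. Detailed balance between $k$ and $i$, and between $k$ and $j$, gives $q_i=\phi(x)q_k$ and $q_j=\phi(y)q_k$. Detailed balance between $i$ and $j$ then reads

$$\frac{L(x,y)}{L(y,x)}=\frac{\phi(y)}{\phi(x)},\tag{3.6}$$

which is also true for $x=y$. Now (3.2) is the identity $u=\max(u,v)\min(1,u/v)$ with $u=L(x,y)$ and $v=L(y,x)$.

Assume (ii). Define $q$ by (3.3), and call the denominator $Z$. For $i\ne j$,

$$q_iP_{ij}=Z^{-1}\,G_{ij}\,H(f(i),f(j))\,\min\bigl(\phi(f(i)),\phi(f(j))\bigr),$$

and the right-hand side is symmetric in $i$ and $j$. So $q$ satisfies (2.2) and is the stationary distribution. This proves (i) and (3.3).

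Finally, by (3.3) all optimal configurations have the same probability. Hence (2.3) holds if and only if $q_j(c)/q_i(c)\to0$ for all $i\in S_{opt}$ and $j\notin S_{opt}$; for the "if" part use $q_j\le q_j/q_i$. This ratio equals $\phi(c,y)/\phi(c,x)$ with $x=f(i)<y=f(j)$. Every pair $x<y$ occurs, for instance when $f$ takes just these two values. So (2.3) for all $f$ is equivalent to (3.4). □

## 4 Uniform dependence on the cost difference

The acceptance matrix is *uniformly cost difference dependent* if there is a function $D:(0,\infty)\times\mathbb R\to(0,1]$ such that, for each $c>0$,

$$A_{ij}(c)=D(c,f(j)-f(i))\quad\text{for all }f,i,j,\tag{4.1}$$

$$D(c,x)<1\quad\text{for all }x>0,\tag{4.2}$$

$$D(c,x_0)<D(c,-x_0)\quad\text{for some }x_0>0,\tag{4.3}$$

$$x\mapsto D(c,x)/D(c,-x)\quad\text{is Lebesgue measurable.}\tag{4.4}$$

The exponential enters through the following classical fact.

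**Lemma 4.1** *Let $\phi:\mathbb R\to(0,\infty)$ be Lebesgue measurable, with $\phi(x+t)=\phi(x)\phi(t)$ for all $x,t$. Then $\phi(t)=\phi(1)^t$ for all $t$.*

**Proof** The function $\psi(x)=\phi(x)/\phi(1)^x$ satisfies the same hypotheses and $\psi(1)=1$, so it has period $1$. The integral of the bounded function $1/(1+\psi)$ over a period is unchanged by translation. Thus for every $t$

$$\int_0^1\frac{dx}{1+\psi(x)}=\int_0^1\frac{dx}{1+\psi(x+t)}=\int_0^1\frac{dx}{1+\psi(t)\psi(x)}.$$

If $\psi(t)>1$, the last integrand is strictly smaller than the first at every $x$. If $\psi(t)<1$, it is strictly larger at every $x$. Hence $\psi(t)=1$. □

**Theorem 4.1** (Schuur). *Let $A(c)$ be given by a function $D$ satisfying (4.1)–(4.4). The following are equivalent.*

*(i) Detailed balance (2.2) holds for every standard generation matrix and every cost function.*

*(ii) There are functions $\gamma:(0,\infty)\to(0,\infty)$ and $E:(0,\infty)\times\mathbb R\to(0,1]$ such that for all $c,x$*

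$$D(c,x)=E(c,x)\min\bigl(1,e^{-x/\gamma(c)}\bigr),\qquad E(c,x)=E(c,-x).\tag{4.5}$$

*If (ii) holds, then for every standard generation matrix and every cost function the stationary distribution is*

$$q_i(c)=\frac{e^{-f(i)/\gamma(c)}}{\sum_{j\in S}e^{-f(j)/\gamma(c)}}.\tag{4.6}$$

*It has property (2.3) for all cost functions if and only if $\lim_{c\downarrow0}\gamma(c)=0$.*

**Proof** The matrix $A(c)$ is generated by $L(c,x,y)=D(c,y-x)$.

Assume (i), and fix and omit $c$. Here (3.5) gives $\phi(x)=D(x)/D(-x)$, so (3.6) says $\phi(y-x)=\phi(y)/\phi(x)$. By (4.4) and Lemma 4.1, $\phi(x)=\phi(1)^x$. By (4.3), $\phi(1)<1$, so $\phi(x)=e^{-x/\gamma}$ with $\gamma>0$. Formula (3.2) at the pair $(0,x)$ is now (4.5), with $E(x)=\max(D(x),D(-x))$.

Assume (ii). Then (3.2) holds with $\phi(c,x)=e^{-x/\gamma(c)}$ and $H(c,x,y)=E(c,y-x)$, so Theorem 3.1 gives (i) and (4.6). Condition (3.4) says that $e^{-(y-x)/\gamma(c)}\to0$ for $x<y$, which means $\gamma(c)\to0$. □

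The two classical criteria are now singled out as follows.

**Corollary 4.1** *Let $A(c)$ be given by a function $D:(0,\infty)\times\mathbb R\to(0,1]$ satisfying (4.1) and (4.4). Suppose that detailed balance holds for every standard generation matrix and every cost function. Assume one of the following.*

*(a) For every $c$, $D(c,x)=1$ for $x\le0$ and (4.2) holds. Moreover, $c\mapsto D(c,1)$ is an increasing bijection from $(0,\infty)$ onto $(0,1)$.*

*(b) For every $c$, $D(c,x)+D(c,-x)=1$ for all $x$ and (4.3) holds. Moreover, $c\mapsto D(c,1)$ is an increasing bijection from $(0,\infty)$ onto $(0,\tfrac12)$.*

*Then there is an increasing bijection $\tilde c$ of $(0,\infty)$ such that $A(\tilde c(c))$ is the Metropolis criterion in case (a) and the Barker criterion in case (b).*

**Proof** In case (a), (4.3) holds for every $x_0>0$. In case (b), (4.2) holds because $D>0$. So Theorem 4.1 applies, and (4.5) gives $D(c,x)/D(c,-x)=e^{-x/\gamma(c)}$. Together with the first condition in (a) or (b), this yields $D(c,x)=M(x/\gamma(c))$, with $M$ the corresponding function in (2.4).

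That function is a decreasing bijection from $(0,\infty)$ onto $(0,1)$ in case (a), and onto $(0,\tfrac12)$ in case (b). Hence $\gamma(c)=1/M^{-1}(D(c,1))$ is an increasing bijection of $(0,\infty)$. Take $\tilde c=\gamma^{-1}$. □

In [10] the range of $c\mapsto D(c,1)$ is required to be $(0,1)$ in both cases. In case (b) the other hypotheses force $D(c,1)=1/(1+e^{1/\gamma(c)})<\tfrac12$, so that requirement cannot be met. We have therefore replaced it by $(0,\tfrac12)$.
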